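# One Tilting Inequality: A Short Proof That Contrastive Post-Training Beats Success Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on rollouts with binary outcomes can imitate the successes, and it can also contrast them with the failures. Sarangi and Sinha (2026) proved that in contextual bandits the combination beats imitation alone, once the hinge margin and the imitation weight are large. Their proof finds the optimizer in closed form, certifies it, and evaluates it. We prove the full theorem without finding the optimizer. When a policy is tilted exponentially by the reward, the derivative of the imitation loss is exactly its gain in value over success conditioning. First-order optimality then bounds that gain below by a sum of squares. The same tilting inequality gives short proofs of their other two value comparisons, and strengthens one of them to stochastic dominance.

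## 1 Introduction

Suppose that a base policy generates rollouts and that each is labelled a success or a failure. Maximum-likelihood training on the successes returns the *success-conditioned* policy, whose value is at least that of the base policy (Russo, 2026, Corollary 4.5). A common way to use the failures as well is to add a pairwise loss that scores successful actions above failed ones (Zhao et al., 2023; Pang et al., 2024). Does the added term raise the value further?

The main theorem of Sarangi and Sinha (2026, Theorem 3.2) says that it does, in contextual bandits with a large margin $\delta$ and a large weight $\lambda$ on the likelihood term. The gain is at least a multiple of the reward variance under success conditioning. This holds for the *unweighted* hinge, applied to log-probabilities, and for the *reweighted* hinge, applied to log-ratios against the base policy.

Theirs is the only proof we know, and it has four stages (their Lemmas B.5 and B.6, followed by the proof of the theorem):

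- A candidate optimizer is written down and certified by a Kullback–Leibler lower bound on the excess loss.
- Actions of zero reward are handled by an explicit approximating sequence and Pinsker's inequality.
- The candidate's scores are bounded uniformly in $\lambda$.
- Its value is computed, then estimated by Cauchy–Schwarz and a recentred second moment.

We replace these stages with one derivative computation.

### 1.1 Our Contributions

The three value comparisons below are due to Sarangi and Sinha. We contribute the proofs and the strengthening in (3).

**(1) A short proof of the main theorem -** We compare an optimizer $\pi$ with its tilts $\pi e^{tf}/\mathbb E_\pi e^{tf}$ (Lemma 3.1). Taking $f$ to be plus or minus an indicator shows that the relevant hinges are active. Taking $f$ to be the reward gives the theorem, with the original constant and the exact condition for strict improvement (Theorem 3.2). The argument treats both losses at once. It needs no formula for the optimizer, no convexity, and no proof that the optimizer is unique or vanishes on actions of zero reward.

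**(2) Improvement over the base policy -** A single tilt, by minus the likelihood ratio, shows that the reweighted optimizer is at least as good as the base policy in every finite-horizon MDP (Theorem 3.3).

**(3) The effect of the reference -** Tilting two optimizers in opposite directions on one set shows that a reference better aligned with the reward yields a stochastically larger reward (Theorem 3.4). The earlier proof compared expectations by smoothing the hinge, applying the implicit function theorem along a path of losses, and analysing an inverse matrix.

### 1.2 Related Work

**Success conditioning and contrastive losses.** Russo (2026) interprets success conditioning as a $\chi^2$ trust-region step. The two hinge losses come from Zhao et al. (2023) and Tang et al. (2024), and the use of a reference policy follows DPO (Rafailov et al., 2023).

Two of our ingredients have precursors in Sarangi and Sinha (2026). They use one-sided derivatives along two-action perturbations to order the optimizer's probabilities. For the softplus loss, they also bound the optimizer above and below by multiples of the success-conditioned policy (their Lemmas C.6 and C.9), and Step 1 of our main proof is the hinge version of that bound. Their softplus argument still takes the gain in value from the closed form of the hinge optimizer.

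**Tilts and level sets.** The derivative of a log-likelihood along an exponential tilt is a difference of two expectations. This is a standard fact about exponential families (see Della Pietra et al., 1997), and our observation is that it should be applied to the reward itself. The proof of Theorem 3.4 adds two optimality inequalities, as comparison principles for total variation minimization do (see Jalalzai, 2014, Lemma 3.11, and the references there). It ends with the exchange argument of Neyman and Pearson (1933).

## 2 Preliminaries

**Contextual bandits -** The population objectives are weighted sums of losses, one per state, and the trained policies minimize each of them separately. We therefore fix a state and omit it from the notation. The action set $\mathcal A$ is finite, action $a$ succeeds with probability $Q(a)\in[0,1]$, and a policy $\pi$ has value $V_\pi=\mathbb E_\pi Q$.

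We assume throughout that the state is *non-degenerate*: the base policy $\pi_0$ has full support and $V:=V_{\pi_0}\in(0,1)$. The success- and failure-conditioned policies, written $\pi_0^+$ and $\pi_0^-$ by Sarangi and Sinha, are
$$
p(a)=\frac{\pi_0(a)Q(a)}{V},\qquad n(a)=\frac{\pi_0(a)(1-Q(a))}{1-V}.
$$
The support of $p$ is $\mathcal A_+=\{a:Q(a)>0\}$.

**Finite-horizon MDPs -** These appear only in Theorem 3.3. An episode ends within $H$ steps, with a success probability determined by its terminal state, and $V_\pi(s)$ is the success probability of $\pi$ started at $s$. At each decision state $s$ we use the definitions of this section with $Q=Q_{\pi_0}(s,\cdot)$, the action-value function of the base policy.

**The two losses -** A *reference* is a function $r:\mathcal A\to(0,\infty)$. Let $\mathcal P$ be the set of policies that are positive on $\mathcal A_+$. A *pair* always means $(a,b)\in\mathcal A_+\times\mathcal A$. For $\lambda,\delta\ge0$ and $\pi\in\mathcal P$, put
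$$
x(a,b)=e^{\delta}\,\frac{\pi(b)/r(b)}{\pi(a)/r(a)},
$$
$$
\mathcal L_r(\pi)=\sum_{(a,b)}p(a)n(b)\ln\max\{1,x(a,b)\}-\lambda\sum_{a\in\mathcal A_+}p(a)\ln\pi(a).
$$
For a policy of full support, $\ln\max\{1,x(a,b)\}$ is the usual hinge $\big[\delta+\ln\frac{\pi(b)}{r(b)}-\ln\frac{\pi(a)}{r(a)}\big]_+$. Thus $r=1$ gives the unweighted loss and $r=\pi_0$ the reweighted loss. The infimum over policies of full support may not be attained, so, like Sarangi and Sinha, we allow limits.

**Definition 2.1 (Optimizers).** An *optimizer* of $\mathcal L_r$ is a limit of full-support policies along which $\mathcal L_r$ tends to its infimum over such policies. We write $\pi_{\rm unw}$ for an optimizer when $r=1$, and $\pi_{\rm rw}$ when $r=\pi_0$.

Optimizers exist because the simplex is compact.

**Lemma 2.2.** *If $\lambda>0$, every optimizer lies in $\mathcal P$. For any $\lambda\ge0$, an optimizer that lies in $\mathcal P$ minimizes $\mathcal L_r$ over $\mathcal P$.*

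## 3 Main results

We state the tilting inequality and then its three consequences, whose proofs are independent of one another. All proofs are in Appendix B.

**Lemma 3.1 (Tilting inequality).** *Let $\pi$ minimize $\mathcal L_r$ over $\mathcal P$. For every $f:\mathcal A\to\mathbb R$ there is a set of pairs $G$, with $\{x>1\}\subseteq G\subseteq\{x\ge1\}$, such that*
$$
\lambda\,(\mathbb E_\pi f-\mathbb E_p f)\ \ge\sum_{(a,b)\in G}p(a)n(b)\,\big(f(a)-f(b)\big).\tag{1}
$$

For $f=Q$ the left side is $\lambda(V_\pi-V_p)$, the quantity we want to bound.

### 3.1 Both optimizers beat success conditioning for large $\lambda,\delta$

The thresholds depend on two nonnegative constants:
$$
\kappa=\max_{a\in\mathcal A_+}\frac{n(a)}{p(a)},\qquad D_r=\max_{a,b\in\mathcal A_+}\ln\frac{p(a)/r(a)}{p(b)/r(b)}.
$$

**Theorem 3.2 (Main theorem; Sarangi and Sinha, Theorem 3.2).** *At a non-degenerate state of a contextual bandit, suppose that*
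$$
\lambda>\kappa,\qquad \delta>D_r+\ln\frac{\lambda+1}{\lambda-\kappa}.\tag{2}
$$
*Then every optimizer $\pi$ of $\mathcal L_r$ satisfies*
$$
V_\pi-V_p\ \ge\ \frac{V}{\lambda(1-V)}\operatorname{Var}_p(Q)\ \ge\ 0,\tag{3}
$$
*and $V_\pi>V_p$ if and only if $Q$ is non-constant on $\mathcal A_+$. In particular, these conclusions hold for both $\pi_{\rm unw}$ and $\pi_{\rm rw}$ whenever*
$$
\lambda\ge\lambda^*:=2\kappa+2,\qquad \delta\ge\delta^*:=\max\{D_1,D_{\pi_0}\}+\ln2.
$$

The original statement asserts only that thresholds exist. Remark B.1 shows that our argument also covers the particular thresholds chosen in the original proof.

### 3.2 $\pi_{\rm rw}$ is never worse than $\pi_0$ in MDPs

The comparison with the base policy needs no thresholds.

**Theorem 3.3 (Sarangi and Sinha, Theorem 3.1).** *In a finite-horizon MDP with non-degenerate decision states, $V_{\pi_{\rm rw}}(s)\ge V_{\pi_0}(s)$ for all $\lambda,\delta\ge0$ and all states $s$.*

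### 3.3 Comparison between references

**Theorem 3.4.** *At a non-degenerate state of a contextual bandit, let $\lambda>0$ and $\delta\ge0$. Each loss $\mathcal L_r$ has exactly one optimizer. Let $\pi,\pi'$ be the optimizers for references $r,r'$, and suppose that $\rho=r/r'$ satisfies $\rho(a)\ge\rho(b)$ whenever $Q(a)>Q(b)$. Then*
$$
\pi(Q>t)\ge\pi'(Q>t)\quad\text{for every }t\ge0,
$$
*and hence $V_\pi\ge V_{\pi'}$.*

Call $\pi_0$ *aligned* if $(Q(a)-Q(b))(\pi_0(a)-\pi_0(b))\ge0$ for all $a,b$, and *anti-aligned* if this product is always nonpositive. The choice $(r,r')=(\pi_0,1)$ gives $V_{\pi_{\rm rw}}\ge V_{\pi_{\rm unw}}$ in the aligned case. The choice $(1,\pi_0)$ gives the reverse inequality in the anti-aligned case. Together these are Theorem 3.6 of Sarangi and Sinha.

## 4 Conclusion

The gain of contrastive post-training over success conditioning is a directional derivative of the likelihood term. At an optimizer it must offset the derivative of the hinge term, which is minus a sum of squares when the hinges are active. Other directions in the same inequality give the comparisons with the base policy and between references.

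### AI use statement

This paper was written by an AI system. The proofs have not been checked by a proof assistant.

## A Limitations

Like the theorems they reprove, our results concern exact population optimizers over tabular policies. They say nothing about finite samples or shared parameters. We do not revisit the ranking, trust-region or softplus results of Sarangi and Sinha.

## B Proofs of technical results

Sections B.1 and B.2 form the complete proof of the main theorem.

### B.1 Proofs of the lemmas

**Proof of Lemma 2.2.** Every term of $\mathcal L_r$ is nonnegative, so each stays bounded along a minimizing sequence. If $\lambda>0$, this keeps the probability of each $a\in\mathcal A_+$ away from zero. The second claim holds because $\mathcal L_r$ is continuous on $\mathcal P$ and the full-support policies are dense in $\mathcal P$. ∎

**Proof of Lemma 3.1.** The tilted policy $\pi_t=\pi e^{tf}/\mathbb E_\pi e^{tf}$ lies in $\mathcal P$, and its ratios are $x_t(a,b)=x(a,b)e^{-t(f(a)-f(b))}$. Let $G$ be the set of pairs with $x_t>1$ for all small $t>0$. Then $\{x>1\}\subseteq G\subseteq\{x\ge1\}$, and the other pairs have $x_t\le1$ for all small $t\ge0$. So for small $t>0$,
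$$
0\le\mathcal L_r(\pi_t)-\mathcal L_r(\pi)=\lambda\big(\ln\mathbb E_\pi e^{tf}-t\,\mathbb E_pf\big)-t\sum_{(a,b)\in G}p(a)n(b)\big(f(a)-f(b)\big).
$$
Divide by $t$ and let $t\downarrow0$. ∎

### B.2 Proof of the main theorem

**Proof of Theorem 3.2.** By Lemma 2.2, inequality (1) applies to $\pi$.

*Step 1: the hinges within $\mathcal A_+$ are active.* Fix $c\in\mathcal A_+$. For $f=\mathbf 1_c$, only pairs with $b=c$ contribute negatively to (1), so its right side is at least $-n(c)\ge-\kappa p(c)$. For $f=-\mathbf 1_c$, only pairs with $a=c$ do, so it is at least $-p(c)$. Therefore
$$
1-\frac\kappa\lambda\ \le\ \frac{\pi(c)}{p(c)}\ \le\ 1+\frac1\lambda .
$$
By (2), it follows that $x(a,b)\ge e^{\delta-D_r}\frac{\lambda-\kappa}{\lambda+1}>1$ for all $a,b\in\mathcal A_+$.

*Step 2: tilt by the reward.* Take $f=Q$ in (1). By Step 1, $G$ contains $\mathcal A_+\times\mathcal A_+$. Any other pair has $Q(b)=0$, so its term is nonnegative and can be dropped. Average the terms $(a,b)$ and $(b,a)$, using
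$$
p(a)n(b)-p(b)n(a)=\frac{\pi_0(a)\pi_0(b)\,(Q(a)-Q(b))}{V(1-V)}.
$$
This gives
$$
\lambda(V_\pi-V_p)\ \ge\ \frac1{2V(1-V)}\sum_{a,b\in\mathcal A_+}\pi_0(a)\pi_0(b)\big(Q(a)-Q(b)\big)^2.\tag{4}
$$
Since $\pi_0\ge Vp$ and $\operatorname{Var}_p(Q)=\frac12\sum_{a,b}p(a)p(b)(Q(a)-Q(b))^2$, we obtain (3).

If $Q$ is non-constant on $\mathcal A_+$, the variance is positive and $V_\pi>V_p$. Otherwise $V_p=\max Q$, which no policy exceeds. Finally, $\lambda\ge2\kappa+2$ gives $\frac{\lambda+1}{\lambda-\kappa}<2$, so the stated thresholds imply (2) for both losses. ∎

### B.3 Proofs of the other comparisons

**Proof of Theorem 3.3.** Fix a decision state, let $\pi$ be an optimizer there for $r=\pi_0$, and put $W=\mathbb E_\pi Q$. We claim that $W\ge V$.

Suppose first that $\pi\notin\mathcal P$, say $\pi(a)=0$ with $a\in\mathcal A_+$. If $n(b)>0$, then $x(a,b)$ stays bounded along the minimizing sequence, so $\pi(b)=0$. Hence $\pi$ is supported on $\{Q=1\}$ and $W=1$.

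If $\pi\in\mathcal P$, put $h=\pi/\pi_0$ and take $f=-h$ in (1). Every pair with $h(b)>h(a)$ has $x(a,b)>1$ and lies in $G$. Extending the sum to all pairs therefore adds only nonpositive terms, and
$$
\lambda(\mathbb E_ph-\mathbb E_\pi h)\ \ge\ \mathbb E_nh-\mathbb E_ph .
$$
Here $\mathbb E_ph=W/V$, $\mathbb E_nh=(1-W)/(1-V)$, and $\mathbb E_\pi h=\mathbb E_{\pi_0}h^2\ge1$. If $W<V$, the left side is nonpositive and the right side is positive. This proves the claim.

The rest is the standard policy improvement argument (Howard, 1960). Make the terminal states absorbing. By the claim, $V_{\pi_0}(S_t)$ is a submartingale along a trajectory of $\pi_{\rm rw}$ started at $s$. Thus $V_{\pi_0}(s)\le\mathbb E\,V_{\pi_0}(S_H)=V_{\pi_{\rm rw}}(s)$. ∎

**Proof of Theorem 3.4.** Let $\pi,\pi'$ be any optimizers for $r,r'$, with ratios $x,x'$. For $f=\mathbf 1_{\mathcal A_+}$ the right side of (1) is nonnegative, so both policies are supported on $\mathcal A_+$. In particular $x(a,b)=x'(a,b)=0$ when $b\notin\mathcal A_+$, and such pairs never occur in (1).

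Let $S\subseteq\mathcal A_+$ and $\theta>0$ satisfy $\rho\ge\theta$ on $S$ and $\rho\le\theta$ on $\mathcal A_+\setminus S$. We claim that $\pi(S)\ge\pi'(S)$. On $\mathcal A_+$ define
$$
w=\frac{\pi/r}{\pi'/r'},\qquad T=\{a\in\mathcal A_+:w(a)<1/\theta\}.
$$
Apply (1) to $\pi$ with $f=\mathbf 1_T$ and to $\pi'$ with $f=-\mathbf 1_T$, obtaining sets $G$ and $G'$. Adding the two inequalities gives
$$
\lambda\big(\pi(T)-\pi'(T)\big)\ge\sum_{a,b\in\mathcal A_+}p(a)n(b)\,(\mathbf 1_G-\mathbf 1_{G'})(a,b)\,\big(\mathbf 1_T(a)-\mathbf 1_T(b)\big).
$$
If $a\in T$ and $b\notin T$, then $x(a,b)/x'(a,b)=w(b)/w(a)>1$, so $(a,b)\in G'$ implies $(a,b)\in G$. If $a\notin T$ and $b\in T$, the ratio is below $1$ and the implication is reversed. Every term is thus nonnegative, and $\pi(T)\ge\pi'(T)$.

The ratio $\pi/\pi'=\rho w$ is at least $1$ on $S\setminus T$ and below $1$ on $T\setminus S$. Hence
$$
\pi(S)-\pi'(S)\ \ge\ \pi(T)-\pi'(T)\ \ge\ 0,
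$$
as claimed.

When $r=r'$, the claim applies to every $S\subseteq\mathcal A_+$ with $\theta=1$, which gives uniqueness. Under the hypothesis on $\rho$, it applies to every nonempty $S=\{Q>t\}$ with $t\ge0$, taking $\theta=\min_S\rho$. Integrating over $t\in[0,1]$ gives $V_\pi\ge V_{\pi'}$. ∎

### B.4 The constants of the original proof

The following remark is not needed for any of the theorems.

**Remark B.1.** Dividing the right side of (4) by $\lambda$ gives exactly the gain that Sarangi and Sinha compute from the closed form. Their proof uses the thresholds $\lambda\ge\max\{2\kappa',2\}$ and $\delta\ge D_r+\ln3$, where $\kappa'=\kappa-n(\mathcal A_+)$. Our argument gives (4) on this range too.

In Step 1, let $c$ minimize $\pi/r$ on $\mathcal A_+$. Then $x(c,b)\ge e^\delta>1$ for all $b\in\mathcal A_+$, so $f=\mathbf 1_c$ gives
$$
\lambda(\pi(c)-p(c))\ \ge\ p(c)\big(n(\mathcal A_+)-n(c)\big)-(1-p(c))\,n(c)\ \ge\ -\kappa'p(c).
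$$
For $a,b\in\mathcal A_+$ we then have
$$
x(a,b)\ \ge\ x(a,c)\ \ge\ e^{\delta-D_r}\,\frac{\lambda-\kappa'}{\lambda+1}\ \ge\ \tfrac13e^{\delta-D_r},
$$
and Step 2 applies whenever $\delta>D_r+\ln3$.

For $\delta=D_r+\ln3$, take margins $\delta_k\downarrow\delta$. The losses converge uniformly, so any limit point of their optimizers is an optimizer at margin $\delta$. It inherits (4), and it is the only optimizer by Theorem 3.4.
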